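\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\Up}{\widehat{\mathcal P}}
\newcommand{\Lo}{\check{\mathcal P}}
\newcommand{\inc}{\mathtt i}
\newcommand{\res}{\mathtt r}
\newcommand{\poly}{\mathrm{poly}}

\title{Satisfiability Bounds for $\omega BS$-regular Properties in Interval-valued Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dutreix and Coogan reduced the satisfiability bounds of an $\omega$-regular property in a finite Interval-valued Markov Chain (IMC), under the adversarial interpretation, to reachability problems. We extend this reduction to the strictly larger class of $\omega BS$-regular properties, which can also require that some quantities stay bounded and that others tend to infinity. For every IMC with closed rational intervals and every nondeterministic $\omega BS$-automaton, we show that the upper bound is the maximal probability of reaching a computable set of states in a finite product. It is therefore rational and exactly computable. It is also attained, although this may take infinite memory. The algorithm runs in polynomial time for a fixed property and in exponential time for a fixed number of counters, and the problem is EXPTIME-hard already for B\"uchi automata. We compute the lower bound in two cases: when the complement is also given by an $\omega BS$-automaton, and when no transition of the IMC can be switched off. The first case covers all Boolean combinations of $\omega B$- and $\omega S$-regular properties, including weak monadic second-order logic with the unbounding quantifier. A case study illustrates the results.
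\end{abstract}

\section{INTRODUCTION}

The long-run behavior of a \textit{Markov Chain} is commonly specified by an \textit{$\omega$-regular property}, whose probability can be computed with automata \cite{BK}. Such a property can state that every request is eventually served. It cannot state that \textit{``the waiting times are bounded by some constant''} or that \textit{``the time between failures tends to infinity.''} Boja\'nczyk and Colcombet introduced the \textit{$\omega BS$-regular properties} to express requirements of these two kinds \cite{BC}. They are defined by nondeterministic automata with counters. In an accepting run, the $B$-counters stay bounded and the values at which the $S$-counters are reset tend to infinity.

When transition probabilities are only known to lie in intervals, the model becomes an \textit{Interval-valued Markov Chain} (IMC). We use the adversarial interpretation, in which a distribution is chosen anew at each step with knowledge of the past. A property then has a lower and an upper probability, called its satisfiability bounds.

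For $\omega$-regular properties these bounds are well understood. Their complexity was studied in \cite{CSH}, and reachability bounds are computable in polynomial time \cite{CHK}. Dutreix and Coogan \cite{DC} expressed the bounds as probabilities of reaching a largest accepting or non-accepting set in the product with a Deterministic Rabin Automaton (DRA). Later work added a controller \cite{WMK,Bah} and more general uncertainty sets \cite{As1,As2}, while keeping the properties $\omega$-regular. Particular boundedness requirements have been analyzed in stochastic models, such as finitary parity and Streett objectives \cite{CHH} and parametric temporal logic \cite{CK}. We are not aware of an algorithm for the probability of a general $\omega BS$-regular property, even in an ordinary Markov Chain.

We extend the reduction of \cite{DC} to $\omega BS$-regular properties in finite IMCs with closed rational intervals. Theorem~\ref{th:up} computes the exact upper bound of every such property. For a fixed number of counters, the problem lies in the same complexity class as for nondeterministic B\"uchi automata. Theorem~\ref{th:low} computes the lower bound if an $\omega BS$-automaton for the complement is available, or if no transition can be switched off. We do not obtain the lower bound in the remaining case, which contains the universality problem for $\omega BS$-automata.

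The method of \cite{DC} does not carry over directly. First, $\omega BS$-automata cannot be determinized. Second, the upper bound may be positive although every finite-memory adversary gives probability zero, so a search among the Markov Chains induced by a finite product cannot succeed. We replace the automaton by a parser that summarizes the word while it is being generated. The parser separates the boundedness and divergence requirements, which the automaton imposes jointly on one nondeterministically chosen run. The accepting states are then found by solving finite games.

Several ingredients are borrowed. Stabilization of idempotents and its use with factorization trees come from the theory of limitedness and regular cost functions \cite{Sim,Kir,Col09}, where nondeterminism is resolved online for one type of counter at a time. Several orders of magnitude were treated for finite words in \cite{Col13}, and games with successively chosen bounds in \cite{CG}. Trading a bound for an $\omega$-regular condition by means of finite memory is done as in \cite{Boj15}, and trading chance for an opponent as in \cite{CJH}. Our contributions are the online parser for automata with both types of counters and its application to probabilistic verification.

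Section II fixes notation and Section III states the problem. Section IV constructs the parser and the search algorithm and derives the bounds. Section V presents a case study.

\section{PRELIMINARIES}

An \textit{IMC} $\I=(Q,\check T,\widehat T,\Pi,L)$ consists of a finite set of states $Q$, rational transition bounds $\check T,\widehat T:Q\times Q\to[0,1]$, and a labeling $L:Q\to2^\Pi$. For each $q$, the set $\Delta(q)$ of distributions $p$ on $Q$ with $\check T(q,\cdot)\le p\le\widehat T(q,\cdot)$ is assumed nonempty. A \textit{support at $q$} is the support of some $p\in\Delta(q)$. The IMC has \textit{fixed supports} if there is only one support at each state. This holds, for example, if $\check T$ is positive wherever $\widehat T$ is.

An \textit{adversary} maps each finite path $q_0\dots q_n$ to a distribution in $\Delta(q_n)$. A \textit{property} $\phi$ is a set of infinite words over $2^\Pi$. We write $\Lo_\I(q_0\models\phi)$ and $\Up_\I(q_0\models\phi)$ for the infimum and supremum, over adversaries, of the probability that $L(q_0)L(q_1)\dots\in\phi$. The event of reaching a set $U$ is written $\Diamond U$.

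Adversaries generate the same path distributions as randomized strategies in the finite Markov Decision Process (MDP) whose actions at $q$ are the vertices of $\Delta(q)$ \cite{CSH}. We use the two views interchangeably. An \textit{end component} of an MDP is a nonempty set of states, each with a nonempty set of actions, that is closed and strongly connected under these actions.

\begin{fact}[\cite{BK,HM,CHK}]\label{f:mdp}
In a finite MDP, under any strategy, the states and actions used infinitely often almost surely form an end component. In an IMC, the maximal end components (MECs) and the maximal reachability probabilities are computable in polynomial time. These probabilities are rational and attained.
\end{fact}

An \textit{$\omega BS$-automaton} $\A$ \cite{BC} is a nondeterministic finite automaton over $2^\Pi$ with state set $V$, a set of initial states, and $c$ counters, each of type $B$ or $S$. A transition increments ($\inc$), resets ($\res$), or leaves unchanged each counter. A run is \textit{accepting} if:
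\begin{itemize}
\item every counter is reset infinitely often,
\item the values of every $B$-counter are bounded,
\item the values of every $S$-counter just before its resets tend to infinity.
\end{itemize}
The bound may depend on the run. The accepted words form an \textit{$\omega BS$-regular} property. It is an analytic set, hence universally measurable. If all counters have type $B$, or all have type $S$, the property is \textit{$\omega B$-regular} or \textit{$\omega S$-regular}, respectively. A B\"uchi automaton is the case of one $B$-counter that is never incremented.

In a finite monoid $M$, write $s\le_Jt$ if $s\in MtM$. The classes of the associated equivalence $\sim_J$ are the \textit{$J$-classes}. The product of a word $u\in M^+$ is denoted by $\pi(u)$.

\begin{fact}\label{f:mon}
Let $M$ be a finite monoid, and let $e,f$ be idempotents.
\begin{enumerate}
\item[(a)] \cite{Pin} If $st\sim_Js$ then $s\in stM$, and if $ts\sim_Js$ then $s\in Mts$. If $x\in eMf$ and $x\sim_Je\sim_Jf$, then $xy=e$ and $yx=f$ for some $y$. The elements of $eMe$ that are $J$-equivalent to $e$ form a group with identity $e$.
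\item[(b)] (Ramsey) For every $n$, every sufficiently long word is a concatenation $u_0u_1\dots u_{n+1}$ of nonempty words such that $u_1,\dots,u_n$ have the same idempotent product.
\item[(c)] \cite{Sim} Every word has a factorization tree of height at most $9|M|$ whose leaves are its letters, and in which the children of any node with more than two children have the same idempotent product.
\item[(d)] \cite{Jec} If $e_1,\dots,e_k$ are distinct idempotent $d\times d$ Boolean matrices with $e_ie_j=e_je_i=e_j$ for $i<j$, then $k\le(d^2+d+2)/2$.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{GTW}]\label{f:game}
A B\"uchi automaton with $n$ states can be converted into a DRA with $2^{O(n\log n)}$ states and $O(n)$ pairs. Turn-based games on finite graphs with $\omega$-regular winning conditions are determined with finite memory. A Boolean combination of $k$ conditions ``this event occurs infinitely often'' becomes a parity condition with $O(k)$ priorities after the graph is enlarged by a factor $2^{O(k\log k)}$. A parity game with $n$ positions and $k$ priorities is solved by $n^{O(k)}$ computations of controllable predecessors.
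\end{fact}

\section{PROBLEM FORMULATION}

Let $\A$ be an $\omega BS$-automaton for $\phi$. We form a product that only records the reachable states of $\A$.

\begin{definition}
The IMC $\I\otimes\A$ has states $\langle q,R\rangle$ with $R\subseteq V$. It moves from $\langle q,R\rangle$ to $\langle q',R'\rangle$ with the interval of $(q,q')$, where $R'$ is the set of $L(q')$-successors of $R$. All other intervals are $[0,0]$. We put $\iota(q)=\langle q,R\rangle$, where $R$ is the set of $L(q)$-successors of the initial states. A path $\langle q_0,R_0\rangle\langle q_1,R_1\rangle\dots$ is \textit{accepted} if $\A$ has an accepting run on $L(q_1)L(q_2)\dots$ from some state of $R_0$.
\end{definition}

The paths of $\I$ from $q$ that satisfy $\phi$ correspond to the accepted paths from $\iota(q)$. Acceptance of a run does not depend on any finite prefix of it. Hence a path of the product is accepted if and only if any one of its suffixes is.

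\begin{definition}
A MEC of $\I\otimes\A$ is \textit{accepting} if, from one of its states, some strategy using only its actions produces an accepted path with positive probability. The union of the accepting MECs is denoted by $U^A$.
\end{definition}

\textbf{Problem statement}: ``Given $\I$ and $\A$, compute $U^A$, and express the satisfiability bounds of $\phi$ as reachability probabilities.''

The difficulty lies in computing $U^A$. Whether a path is accepted cannot be read from the states that it visits infinitely often.

\section{BOUNDING THE SATISFIABILITY OF $\omega BS$-REGULAR PROPERTIES IN AN IMC}

We first summarize finite words in a finite monoid and study long words that remain in one $J$-class. This yields the parser, then the search algorithm for $U^A$, and finally the bounds.

\subsection{Summaries of Finite Words}

The operations on a counter form a word over $\{\inc,\res\}$. For $S$-counters we add a symbol $\star$, which stands for many increments. A \textit{gap} is one of the possibly empty factors into which the symbols $\res$ cut a word. Its \textit{size} is $\infty$ if it contains $\star$, and its length otherwise. Its \textit{summary} is $\star$ if it contains $\star$, the empty word if it is empty, and $\inc$ otherwise. The \textit{effect} of a finite word is:
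\begin{itemize}
\item its summary, if it contains no $\res$;
\item $\res$, for a $B$-counter, if it contains $\res$;
\item $\res\res$, for an $S$-counter, if some gap between two resets lacks $\star$;
\item $\alpha\res\beta$ in the remaining case, where $\alpha$ and $\beta$ are the summaries of its first and last gaps.
\end{itemize}
Replacing a factor by its effect preserves the effect of the whole word. Thus the tuples of effects, one per counter, form a monoid $\E$ with $|\E|\le13^c$. Put $d=|V|\,|\E|$.

An \textit{edge} is a triple in $V\times\E\times V$. Edges compose by $(p,\eta,p')(p',\theta,p'')=(p,\eta\theta,p'')$. Let $M$ be the monoid of all sets of edges under composition. Its product preserves inclusion, and $|M|\le2^{d^2}$. We identify an input letter with the element of $M$ formed by its transitions.

A \textit{path over} a word with letters in $M$ picks one edge from each letter so that consecutive edges compose. For each counter it spells the concatenation of the chosen effects. Its \textit{cost} is the supremum of the gap sizes of the $B$-counters. An \textit{$N$-promotion} inserts $\star$ into any selection of gaps of $S$-counters that have size at least $N$. The \textit{edge of} a finite path, promoted or not, consists of its endpoints and the effects of the words it spells.

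\begin{definition}
Let $K,N\in\{1,2,\dots,\infty\}$. For $u\in M^+$, let $[u]_{K,N}$ be the set of edges of $N$-promoted paths over $u$ of cost at most $K$.

Fix $R_0\subseteq V$, and consider infinite paths that start in $R_0$ and reset every counter infinitely often. A word of $M^\omega$ belongs to $W_{K,N}$ if it has such a path of cost at most $K$ in which all but finitely many gaps of $S$-counters have size at least $N$. It belongs to $W$ if it has such a path of finite cost in which these sizes tend to infinity.
\end{definition}

On input words, $W$ is acceptance by $\A$ from $R_0$. Moreover,
\begin{equation}\label{eq:W}
W\subseteq\bigcup_{K<\infty}\ \bigcap_{N<\infty}W_{K,N}.
\end{equation}
The set $[u]_{K,N}$ grows with $K$ and shrinks with $N$. An edge contributes at most one symbol to each gap, so
\begin{equation}\label{eq:short}
\begin{gathered}
[u]_{K,\infty}\subseteq\pi(u)=[u]_{|u|,\infty},\\
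[u]_{K,N}=[u]_{K,\infty}\quad\text{if }N>|u|.
\end{gathered}
\end{equation}

In the next two lemmas, $u=u_1u_2\dots$ is cut into nonempty finite factors, and $t=t_1t_2\dots$ has one letter of $M$ per factor. To \textit{contract} a path over $u$ is to replace its piece over each $u_j$, possibly promoted, by the edge of that piece. This does not increase the cost.

\begin{lemma}\label{l:con}
The edge of an $N^2$-promoted finite path over $u$ can be obtained by $N$-promoting the pieces, contracting, and $N$-promoting the result. If $[u_j]_{K,N}\subseteq t_j$ for all $j$, then $[u]_{K,N^2}\subseteq[t]_{K,N}$ for finite $u$, and $u\in W_{K,N^2}$ implies $t\in W_{K,N}$ for infinite $u$.
\end{lemma}

\begin{proof}
Treat each $S$-counter separately. Consider a promoted gap that had no $\star$. If one piece contains $N$ of its increments, promote it in that piece. Otherwise, at least $N$ pieces contribute an increment to it.

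If some piece now has effect $\res\res$, so do the given promoted path and the contracted path. If none has, the gaps still to be promoted have size at least $N$ after contraction, and we promote them there. This proves the finite statements.

For an infinite path, promote every gap of size at least $N$ in every piece. Only finitely many pieces then have effect $\res\res$. The same count shows that almost all gaps of the contracted path have size at least $N$.
\end{proof}

\begin{lemma}\label{l:exp}
Let $K'<\infty$.
\begin{enumerate}
\item[(a)] If $u$ is finite and $t_j\subseteq[u_j]_{K',N}$ for all $j$, then $[t]_{K,N}\subseteq[u]_{(K+2)K',N}$.
\item[(b)] Let $u$ be infinite. Suppose that every edge of every $t_j$ has the endpoints of a path over $u_j$, and that $t_j\subseteq[u_j]_{K',N_j}$ for all large $j$, where $N_j\to\infty$. Then $t\in W$ implies $u\in W$.
\end{enumerate}
\end{lemma}

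\begin{proof}
Take a path over $t$ of cost at most $K$, and replace each edge by a piece that witnesses the assumed inclusion. A gap of a $B$-counter gets its increments from at most $K+2$ pieces. This bounds the cost.

For an $S$-counter, each $\inc$ of the original path stands for at least one increment. Each $\star$ stands for a $\star$ or for a promotion within a piece. In (a), all promotions can therefore be made in the new path, and they give the same effect. If an edge has effect $\res\res$, both overall effects are $\res\res$.

In (b), replace the finitely many exceptional edges by any pieces with the same endpoints. Almost no edge has effect $\res\res$. Hence a late gap between two resets of the piece over $u_j$ has size at least $N_j$. Any other late gap corresponds to a gap of the original path. Its size is at least the minimum of that gap's size and of the numbers $N_j$ of the pieces that it meets. So the sizes tend to infinity.
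\end{proof}

\subsection{Long Words in One $J$-class}

Let $e\in M$ be idempotent. A \textit{loop of $e$} is an edge $\lambda\in e$ with $\lambda\lambda=\lambda$ in which no $B$-counter has effect $\inc$. Let $Y^B(e)$ be the set of loops. Let $Y^S(e)$ be the set of edges obtained from loops by changing the effect $\inc$ to $\star$ on any selection of the $S$-counters with effect $\inc$. Define
\[
e^X=e\,Y^X(e)\,e\qquad(X\in\{B,S\}).
\]
Then $e^B\subseteq e$ and $e^B\subseteq e^S$. We write $e^{(n)}$ for the word with $n$ letters $e$.

\begin{lemma}\label{l:idem}
\mbox{}
\begin{enumerate}
\item[(a)] $e^B\subseteq[e^{(n)}]_{2,\infty}$ for $n\ge1$, and $e^S\subseteq[e^{(n)}]_{2,n-2}$ for $n\ge3$.
\item[(b)] For each finite $K$, $[e^{(n)}]_{K,\infty}\subseteq e^B$ for all large $n$.
\item[(c)] If $e=xy$ and $f=yx$ are idempotent, then $e^X=xf^Xy$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $n\ge3$, repeat the loop $n-2$ times between the first and last edges. For $n\le2$, use \eqref{eq:short}.

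(b) Take a path of cost at most $K$ over $e^{(n)}$. For large $n$, Ramsey's theorem gives three interior positions with the same state and the same $B$-counter values, such that the three segments between them have the same edge $\lambda$. Then $\lambda\in e$ and $\lambda\lambda=\lambda$. No $B$-counter has effect $\inc$ in $\lambda$, since its value is unchanged. The parts of the path before and after one such segment also have their edges in $e$.

(c) Write a loop of $e$ as $\lambda=\xi\upsilon$ with $\xi\in x$ and $\upsilon\in y$. The edge $\lambda'=\upsilon\lambda\xi$ lies in $yex=f$ and is idempotent. A counter has effect $\inc$ in $\lambda'$ exactly when it does in $\lambda$. Thus $\lambda'$ is a loop of $f$, and $\lambda=\xi\lambda'\upsilon$. This identity persists when $\inc$ is changed to $\star$ on the same counters of $\lambda$ and $\lambda'$. Hence $Y^X(e)\subseteq xY^X(f)y$, which gives $e^X\subseteq xf^Xy$. By symmetry, $xf^Xy\subseteq xye^Xxy=e^X$.
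\end{proof}

\begin{definition}
A $J$-class has \textit{kind $B$} if it contains an idempotent $e$ with $e^B\ne e$. It has \textit{kind $S$} if it does not have kind $B$ and contains an idempotent $e$ with $e^S\ne e$. Otherwise it is \textit{stable}. A word is \textit{smooth} if its letters and its product all lie in one $J$-class. It then inherits the kind of that class.
\end{definition}

Every nonempty factor of a smooth word is smooth, with the same class.

\begin{lemma}\label{l:sharp}
Let $J$ have kind $X\in\{B,S\}$. Write $s\in J$ as $aeb$ with $e\in J$ idempotent. Then $s^\sharp=ae^Xb$ depends only on $s$, and $s^\sharp<_Js$. We have $s^\sharp\subseteq s$ if $X=B$, and $s\subseteq s^\sharp$ if $X=S$. Every edge of $s^\sharp$ has the endpoints of an edge of $s$.
\end{lemma}

\begin{proof}
Let $s=a'fb'$ be another such factorization. We use Fact~\ref{f:mon}(a). Since $a'f\in sM\subseteq aeM$, we have $a'f=ax$ for some $x\in eMf$, and necessarily $x\in J$. Choose $y$ with $xy=e$ and $yx=f$. Since $e\in Mae$, the equality $aeb=aexb'$ gives $eb=xb'$. By Lemma~\ref{l:idem}(c),
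\[
a'f^Xb'=ax(ye^Xx)b'=ae^Xxb'=ae^Xb.
\]

Now choose $e$ with $g=e^X\ne e$. Then $g\subseteq e$ if $X=B$, and $g\supseteq e^B=e$ if $X=S$. If $g\in J$, then $g$ lies in a finite group with identity $e$, so $g^n=e$ for some $n\ge1$. The sequence $e,g,g^2,\dots,g^n$ is monotone under inclusion, which forces $g=e$. This is a contradiction, so $s^\sharp\le_Jg<_Js$. The other assertions follow from the two inclusions and the definition of $e^X$.
\end{proof}

\begin{lemma}\label{l:smooth}
There is $K_0<\infty$ such that the following hold for all smooth words $u$, where $s=\pi(u)$.
\begin{enumerate}
\item[(a)] If $u$ is not of kind $B$, then $s\subseteq[u]_{K_0,\infty}$.
\item[(b)] For each finite $K$, if $u$ is of kind $B$ and long enough, then $[u]_{K,\infty}\subseteq s^\sharp$.
\item[(c)] For each finite $N$, if $u$ is of kind $S$ and long enough, then $s^\sharp\subseteq[u]_{K_0,N}$.
\item[(d)] For each finite $K$ there is a finite $N$ such that $[u]_{K,N}\subseteq s$ for all stable $u$.
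\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a factorization tree of $u$. At an inner node, let $t$ be the word of the children's products. Then $\pi(t)\subseteq[t]_{2,\infty}$, by \eqref{eq:short} if there are two children and by Lemma~\ref{l:idem}(a) otherwise. Lemma~\ref{l:exp}(a) and induction give $s\subseteq[u]_{K_1,\infty}$ with $K_1=4^{9|M|}$. Put $K_0=6K_1$.

(b), (c) Cut $u=u_0\dots u_{n+1}$ as in Fact~\ref{f:mon}(b), with $n$ large. Let $t=a\,e^{(n)}b$ be the word of the factors' products. In case (b), Lemmas~\ref{l:con} and~\ref{l:idem}(b) give
\[
[u]_{K,\infty}\subseteq[t]_{K,\infty}\subseteq ae^Bb=s^\sharp.
\]
In case (c), take $n=N+2$. Lemma~\ref{l:idem}(a) gives $s^\sharp\subseteq[t]_{4,N}$. Apply Lemma~\ref{l:exp}(a), using the bound $K_1$ for the factors.

(d) By Ramsey's theorem, choose $N_0>\max(K,2)$ so that every path with at least $N_0$ edges has a segment that avoids its first and last edges and whose edge is idempotent. Put $N_k=N_{k-1}^2$.

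Fix a path over $u$ of cost at most $K$. Pair each letter with the effect of the edge chosen in it, and take a factorization tree in the monoid $M\times\E$. We claim that, at a node of height $k$, every $N_k$-promotion of the corresponding part of the path has its edge in the product of the node's letters. At the root, this proves (d).

The claim holds at leaves by \eqref{eq:short}. At an inner node, apply Lemma~\ref{l:con} to the children. By induction, the contracted path takes its edges from the children's products. We are done unless its final $N_{k-1}$-promotion changes a gap that has no $\star$.

In that case there are at least $N_0$ children, so they have the same idempotent product $(e,\eta)$. No $B$-counter has effect $\inc$ in $\eta$, because $K<N_0$. A changed gap meets more than two children, so its counter has no reset in $\eta$. This counter therefore has effect $\inc$ on every edge of the contracted path. The segment provided by the choice of $N_0$ is then a loop of $e$, with effect $\inc$ on all these counters. Hence the promoted edge lies in $eY^S(e)e=e^S=e$.
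\end{proof}

\subsection{An Online Parser}

The \textit{parser} has $h=d^2+d+3$ levels. Level $1$ receives the input word, one letter per round. Each level holds an \textit{open block}, initially empty, and appends to it every letter that it receives. After appending, it does one of the following, where $s$ is the product of the block:
\begin{itemize}
\item it leaves the block open;
\item it closes the block and outputs $s$;
\item if the block is smooth of kind $X\in\{B,S\}$, it may instead close it and output $s^\sharp$. We call this an \textit{$X$-closing}.
\end{itemize}
Closing empties the block and passes the output to the next level in the same round. Outputs of level $h$ are discarded.

A block is \textit{free} if it is smooth and not of kind $B$. A level \textit{incurs a debt} when it appends a letter and leaves open a block that is not free. Its \textit{debt} is the number of times this has happened since its last closing.

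\begin{definition}
An infinite execution of the parser is \textit{successful} if:
\begin{enumerate}
\item[(P1)] the debts are bounded;
\item[(P2)] for each $N$, only finitely many $S$-closings are made on blocks shorter than $N$;
\item[(P3)] some level receives an infinite word of $W_{\infty,\infty}$ and closes only finitely many blocks.
\end{enumerate}
\end{definition}

Conditions (P1) and (P2) concern explicit counts, and (P3) is $\omega$-regular.

\begin{lemma}\label{l:sound}
The input of a successful execution belongs to $W$.
\end{lemma}

\begin{proof}
Consider the level in (P3), its word $u$, and a path witnessing $u\in W_{\infty,\infty}$. By (P1), its last block remains free forever. Cut $u$ into finite factors, all but the first inside this block, so that the path resets every counter in each factor. The contracted path has finite cost, and almost all its $S$-counter gaps contain $\star$. So the word of the factors' products is in $W$. Lemmas~\ref{l:smooth}(a) and~\ref{l:exp}(b) give $u\in W$.

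Every earlier level closes infinitely many blocks. Let $K$ bound the debts. A closed block $v$ consists of a free or empty prefix and at most $K+1$ further letters. By Lemma~\ref{l:smooth}(a),
\[
\pi(v)\subseteq[v]_{K_0+K+1,\infty}.
\]
The output is contained in $\pi(v)$ unless the closing is an $S$-closing. By (P2) and Lemma~\ref{l:smooth}(c), the outputs of almost all $S$-closings lie in sets $[v]_{K_0,N}$ with $N$ tending to infinity. Lemma~\ref{l:sharp} supplies the condition on endpoints. Thus Lemma~\ref{l:exp}(b) carries membership in $W$ back, one level at a time, to the input.
\end{proof}

A \textit{policy} makes the parser's choices using only the letters read so far. In the next lemma it is essential that $K'$ does not depend on $N$.

\begin{lemma}\label{l:comp}
For every finite $K$ there is a finite $K'$ with the following property. For every finite $N$ there are a policy and a finite $N'$ such that:
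\begin{itemize}
\item on every input, debts are at most $K'$ and $S$-closings are made only on blocks of length $N$;
\item on every input in $W_{K,N'}$, condition (P3) holds.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $K'$ so that Lemma~\ref{l:smooth}(b) applies at length $K'$, and so that every word of length $K'$ has a nonempty factor with idempotent product. The policy is as follows.

An odd level closes its block with the product as soon as the block is not smooth. It makes a $B$-closing on a smooth block of kind $B$ and length $K'$, and an $S$-closing on a smooth block of kind $S$ and length $N$. Otherwise it leaves the block open. An even level closes its block with the product at length $K'$. The first assertion is immediate.

\textit{Level $h$ receives no letter.} Let $D(s)$ be the greatest length of a chain of idempotents $e_1>_J\dots>_Je_k\ge_Js$. Define $D'(s)$ in the same way with $e_k>_Js$, allowing $k=0$. The identity shows that $D(s)\ge1$.

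An output $t$ of an odd level is strictly $J$-below some letter $a$ of its block. This follows from Lemma~\ref{l:sharp} or from the failure of smoothness. Hence $D'(t)\ge D(a)$. An output $t$ of an even level satisfies $t\le_Jf\le_Ja$ for an idempotent $f$ and a letter $a$ of its block. Hence $D(t)\ge D'(a)+1$. Letters received by level $2k+1$ therefore have $D\ge k+1$.

It remains to show that $D\le(h-1)/2$. If $e$ and $f=aeb$ are idempotent, then $ebfae$ is an idempotent of $eMe$ that is $J$-equivalent to $f$. Any strict chain can thus be replaced by one of equal length with $e_ie_j=e_je_i=e_j$ for $i<j$. Moreover, $M$ embeds into the $d\times d$ Boolean matrices: send $s$ to the relation on $V\times\E$ that relates $(p,\eta)$ to $(p',\eta\theta)$ for $(p,\theta,p')\in s$. Fact~\ref{f:mon}(d) gives the bound.

\textit{Closed blocks lose no paths.} There is a finite $N_1$ such that $[v]_{K,N_1}\subseteq t$ for every closed block $v$ with output $t$. For $|v|\le\max(K',N)$, this follows from \eqref{eq:short}, together with Lemma~\ref{l:smooth}(b) for $B$-closings and the inclusion $s\subseteq s^\sharp$ for $S$-closings. A longer block is a stable smooth word followed by one letter, and is covered by Lemmas~\ref{l:smooth}(d) and~\ref{l:con} and \eqref{eq:short}. Take $N_1$ large enough for Lemma~\ref{l:smooth}(d) as well.

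\textit{Condition (P3).} Put $N'=(2N_1)^{2^h}$ and let the input be in $W_{K,N'}$. Let $u$ be the word of the last level that receives infinitely many letters. Repeated use of Lemma~\ref{l:con} gives $u\in W_{K,2N_1}$. This level closes only finitely many blocks. By the policy, its last block is smooth and stable forever.

Take a witnessing path, and cut this block into factors in each of which the path resets every counter. Promote, within each factor, all gaps of size at least $N_1$. A late gap meets at most two factors, so it now contains $\star$. By Lemma~\ref{l:smooth}(d), the edge of each promoted piece is also the edge of an unpromoted path over the same factor. Substituting these paths proves $u\in W_{\infty,\infty}$.
\end{proof}

\subsection{Search Algorithm}

Fix a MEC $C$ of $\I\otimes\A$ and a state $z_0=\langle q_0,R_0\rangle\in C$. Use this $R_0$ in the definitions of $W$ and $W_{K,N}$.

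The \textit{record} of a round lists the letters received by the levels and the levels that closed. A B\"uchi automaton with $\poly(d)$ states recognizes (P3) on sequences of records. It guesses a level and a path over its word, and checks that every counter is reset infinitely often. It also guesses a moment after which the level never closes and every new $S$-counter gap contains $\star$. This takes one bit per counter. Convert it to a DRA $\mathcal D$ with pairs $(E_j,F_j)$, where $E_j$ must be visited finitely often and $F_j$ infinitely often.

We define a game between Prover and Spoiler. A \textit{position} consists of:
\begin{itemize}
\item a state of $C$ and a state of $\mathcal D$;
\item for each level, the product of its open block, and whether the block is empty, smooth, or neither;
\item for each level, a bit telling whether it holds a \textit{permit}.
\end{itemize}
The initial position has state $z_0$, the initial state of $\mathcal D$, empty blocks, and no permits. A round has four moves.
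\begin{enumerate}
\item Spoiler gives permits to any levels he likes. A level keeps its permit until its next closing.
\item Prover chooses a support $Z\subseteq C$ at the current state and proposes an element of $Z$.
\item Spoiler chooses the next state in $Z$. He \textit{deviates} if it is not the proposed one.
\item The parser reads the label of this state. Prover makes its choices, but may make an $S$-closing only at a level with a permit. Then $\mathcal D$ reads the record.
\end{enumerate}
A play is \textit{unfair} if some level receives infinitely many letters but, from some round on, has no permit and never closes. Prover wins a play of the game $G(z_0,j)$ if:
\begin{enumerate}
\item[(G1)] $E_j$ is never visited;
\item[(G2)] every level that incurs infinitely many debts closes infinitely often;
\item[(G3)] $F_j$ is visited infinitely often, or Spoiler deviates infinitely often, or the play is unfair.
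\end{enumerate}
A position is \textit{reachable} if some finite sequence of rounds leads to it from the initial position. That sequence may visit $E_j$.

\begin{lemma}\label{l:win}
Suppose that Prover wins some $G(z_0,j)$ from a reachable position. Then, from every state of $C$, some adversary stays in $C$ and produces an accepted path almost surely. If $\I$ has fixed supports, every adversary does so.
\end{lemma}

\begin{proof}
Fix one distribution for each support, a finite sequence of rounds leading to the winning position, and a finite-memory winning strategy $\tau$. The adversary moves to $z_0$ within $C$, starts the parser, and tries to reproduce the finite sequence. If chance departs from it, the adversary returns to $z_0$ and starts a fresh parser. Almost surely, some attempt succeeds.

From then on the adversary follows $\tau$, with chance making move 3. Let $n$ be one plus the number of visits to $F_j$ so far. In move 1, the adversary gives a permit to every level whose open block has length at least $n$.

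Debts are bounded. Otherwise, the finite graph of positions and memory states would have a reachable cycle, consistent with $\tau$, on which a level incurs a debt and never closes. This contradicts (G2). So (P1) holds.

While $n$ is constant, the relevant data are the position, the memory state, and the block lengths truncated at $n$. They range over a finite set. From any data that occur, the continuation without deviations must visit $F_j$. If it did not, $n$ would stay constant and the play would be fair, contrary to (G3). This visit takes a number of rounds bounded in terms of $n$, and so has a probability bounded below in terms of $n$. Hence, almost surely, $F_j$ is visited infinitely often and $n\to\infty$.

Together with (G1), this gives (P3). Apart from finitely many initial permits, a block gets a permit only when it is at least as long as the current value of $n$. This gives (P2). By Lemma~\ref{l:sound}, the suffix that begins with the successful attempt is accepted, and so is the whole path.

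If $\I$ has fixed supports, there is no choice of support, and $C$ cannot be left. By compactness of the sets $\Delta(q)$, all nonzero transition probabilities have a common positive lower bound. The argument then applies to the path generated by any adversary, with the parser and $\tau$ run alongside it.
\end{proof}

\begin{lemma}\label{l:acc}
If $C$ is accepting, then for some $z_0\in C$ and some $j$, Prover wins $G(z_0,j)$ from a reachable position.
\end{lemma}

\begin{proof}
Take $z_0$ and a strategy that witness acceptance of $C$. By \eqref{eq:W}, there is a finite $K$ such that the generated word lies in $\bigcap_{N'<\infty}W_{K,N'}$ with positive probability. Let $K'$ be given by Lemma~\ref{l:comp}.

Suppose that the conclusion fails. Then Spoiler has finite-memory winning strategies for all $j$ and all reachable positions. Let $\mu$ bound the number of pairs of a position and a memory state in each of them. Put
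\[
N=\mu(K'+1)^h+2.
\]

Consider the finite MDP whose states are the positions without permit bits, together with the debts and with the block lengths truncated at $N$. It alternates between an action of $C$ and a choice of parser moves. The parser moves must keep the debts at most $K'$ and may make $S$-closings only on blocks of length at least $N$. Closing with the product is always allowed.

Run the given strategy together with the policy of Lemma~\ref{l:comp} for this $N$. Condition (P3) then has positive probability. By Fact~\ref{f:mdp}, the MDP has a reachable end component $H$ that avoids $E_j$ and meets $F_j$, for some $j$.

Follow a finite path into $H$, with Spoiler giving all permits in every round. This leads to a reachable position in which every nonempty block has a permit. From there, let Spoiler use his winning strategy. Prover keeps track of the MDP state and uses only actions of $H$. She chooses her actions and proposals along shortest nonempty paths to $F_j$ within $H$.

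We check that she always has the permits that she needs. Suppose that she first lacks one for some block of length at least $N$. That block was opened after the start of the play and has never had a permit. It received letters in at least $N-1$ earlier rounds. Two of these rounds end with the same position, memory state and debts. Repeat the rounds between them forever. The resulting play is consistent with Spoiler's strategy and satisfies (G1). It satisfies (G2), because the debts return to the same values, and it is unfair. Prover wins it, which is impossible.

Prover can therefore continue forever. Her play satisfies (G1), and it satisfies (G2) because debts are at most $K'$. If Spoiler deviates only finitely often, it visits $F_j$ infinitely often. So she wins, a contradiction.
\end{proof}

Lemmas~\ref{l:win} and~\ref{l:acc} show that the following procedure finds $U^A$.

\medskip
\noindent\textbf{Algorithm 1} (search for the accepting states).
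\begin{enumerate}
\item Construct $\I\otimes\A$ and its MECs.
\item Construct $M$, its $J$-classes, their kinds, and the map $s\mapsto s^\sharp$.
\item For each MEC $C$, each $z_0\in C$, and each $j$, solve $G(z_0,j)$. Mark $C$ if Prover wins from a reachable position.
\item Return the union of the marked MECs.
\end{enumerate}

\subsection{Upper Bound Computation}

\begin{theorem}\label{th:up}
Let $\I$ be a finite IMC with closed rational intervals. Let $\A$ be an $\omega BS$-automaton for $\phi$, with state set $V$ and $c$ counters. For every state $q$,
\begin{equation}\label{eq:up}
\Up_\I(q\models\phi)=\Up_{\I\otimes\A}(\iota(q)\models\Diamond U^A).
\end{equation}
This number is rational and is attained by some adversary. Both it and $U^A$ are computable in time $n^{\poly(13^c|V|)}$, where $n$ is the size of the input. For each fixed $c\ge1$, deciding whether it equals $1$ is EXPTIME-complete.
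\end{theorem}

\begin{proof}
\textit{The equality.} Fix a strategy. By Fact~\ref{f:mdp}, it almost surely uses only the actions of one MEC $C$ from some time on. Suppose that, with positive probability, this happens and the path is accepted. Then it happens with positive probability after some fixed finite history. Continue from that history, and replace every action outside $C$ by an action of $C$. This shows that $C$ is accepting. Hence almost every accepted path reaches $U^A$, which gives ``$\le$'' in \eqref{eq:up}.

Conversely, maximize the probability of reaching $U^A$, and then use the adversary provided by Lemmas~\ref{l:acc} and~\ref{l:win}. This attains the right-hand side, which is rational by Fact~\ref{f:mdp}.

\textit{The running time.} Step 2 of Algorithm 1 takes time $2^{\poly(d)}$, directly from the definitions. There are $|Q|2^{\poly(d)}$ games, each with $|Q|2^{\poly(d)}$ positions. Make the positions in $E_j$ losing. The remaining winning condition is a Boolean combination of $O(h)$ conditions of the form in Fact~\ref{f:game}. So $n^{\poly(d)}$ predecessor computations suffice.

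Supports need not be enumerated. For each choice of permits, we must decide whether Prover has a good proposal $z$ and a support that contains $z$ and whose other elements are good after a deviation. For each $z$, this amounts to maximizing $p(z)$ over the feasible distributions $p$ that vanish on the remaining states, which is a linear program. Reachable positions are found in the same way. Fact~\ref{f:mdp} then evaluates \eqref{eq:up} within the stated time.

\textit{Hardness.} We use the usual encoding of computations; compare \cite{CY}. Take an alternating Turing machine with polynomial space $m$ and binary branching, all of whose computations halt. The IMC repeatedly emits $m$ uniformly random symbols, then a bit chosen by the adversary through intervals $[0,1]$, then a fair bit. The symbols represent a configuration. The first bit selects the move in existential configurations and the second in universal ones.

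A B\"uchi automaton of polynomial size accepts if it finds a configuration that is incorrect or accepting, with no rejecting configuration before it. Here ``incorrect'' means different from the initial configuration or from the prescribed successor, which is detected by guessing a cell. If the machine accepts, the adversary follows a winning strategy and every path is accepted. Otherwise, under every adversary, chance spells a correct rejecting computation with positive probability. Since the upper bound is attained, it is then less than $1$.
\end{proof}

\subsection{Lower Bound Computation}

The $\omega BS$-regular properties are not closed under complement \cite{BC}, so the lower bound needs a separate statement.

\begin{theorem}\label{th:low}
Let $\I$, $\A$ and $\phi$ be as in Theorem~\ref{th:up}. Assume one of the following.
\begin{enumerate}
\item[(a)] An $\omega BS$-automaton $\mathcal B$ for $\neg\phi$ is given. Let $U^N$ be the union of the accepting MECs of $\I\otimes\mathcal B$.
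\item[(b)] $\I$ has fixed supports. Put $\mathcal B=\A$, and let $U^N$ be the union of the MECs of $\I\otimes\A$ that are not accepting.
\end{enumerate}
Then, for every state $q$,
\[
\Lo_\I(q\models\phi)=1-\Up_{\I\otimes\mathcal B}(\iota(q)\models\Diamond U^N).
\]
This number is rational, attained, and computable within the time bound of Theorem~\ref{th:up} for $\mathcal B$.
\end{theorem}

\begin{proof}
In case (a), apply Theorem~\ref{th:up} to $\neg\phi$. In case (b), almost every path enters a MEC, and no MEC can be left. Under every adversary, the path is then accepted with probability $0$ if the MEC is not accepting. It is accepted with probability $1$ if the MEC is accepting, by Lemmas~\ref{l:acc} and~\ref{l:win}. So the probabilities of $\phi$ and $\Diamond U^N$ sum to $1$ under every adversary.
\end{proof}

\begin{corollary}\label{cor}
In every finite IMC with closed rational intervals, both satisfiability bounds are rational and computable for Boolean combinations of $\omega B$- and $\omega S$-regular properties. The same holds for sentences of weak monadic second-order logic with the unbounding quantifier.
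\end{corollary}

\begin{proof}
By \cite{BC}, the complement of an $\omega B$-regular property is effectively $\omega S$-regular, and conversely. Also, $\omega BS$-automata are effectively closed under union and intersection. Hence Theorems~\ref{th:up} and~\ref{th:low}(a) apply.

By \cite{Boj11}, a sentence of the logic translates effectively into a deterministic max-automaton. Its acceptance condition is a Boolean combination of statements that the outputs of a counter are unbounded. Each such statement is $\omega S$-regular: guess infinitely many disjoint chains of operations, each feeding an output of that counter, whose numbers of increments tend to infinity.
\end{proof}

\begin{remark}
The algorithm only uses that each $\Delta(q)$ is a rational polytope. It therefore applies to polytopic uncertainty and to ordinary finite MDPs.
\end{remark}

\begin{remark}
Let $\I$ have one state per letter and all intervals equal to $[0,1]$. Its lower bounds all equal $1$ exactly when $\A$ accepts every word. Removing both assumptions from Theorem~\ref{th:low} would thus decide universality of $\omega BS$-automata, for which we know no algorithm. Also, ``weak'' cannot be dropped from Corollary~\ref{cor}, because the full logic is undecidable even over a one-letter alphabet \cite{BPT}.
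\end{remark}

\section{CASE STUDY}

An agent starts in a white state $q_0$ and moves to one of three green states $g_1,g_2,g_3$, each with a probability in $[0.2,0.5]$. From $g_i$ it moves to $x_i$. It then stays in $x_i$ or returns to $g_i$ according to the following intervals.

\begin{center}
\begin{tabular}{c|ccc}
 & color & stay & return\\\hline
$x_1$ & white & $[0,1]$ & $[0,1]$\\
$x_2$ & white & $[0.1,0.5]$ & $[0.5,0.9]$\\
$x_3$ & red & $[0,1]$ & $[0,1]$
\end{tabular}
\end{center}

An \textit{excursion} is the part of a path between consecutive green states. Both properties below require infinitely many excursions.

\smallskip
\noindent $\phi_1$: \textit{``The lengths of the excursions are unbounded, but the number of red states per excursion is bounded.''}

\smallskip
\noindent $\phi_2$: \textit{``The lengths of the excursions tend to infinity.''}

\smallskip
Both are covered by Corollary~\ref{cor}. The three components $\{g_i,x_i\}$ can be classified by hand.

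In the first, the adversary chooses all lengths and can enforce either property or its negation. In the second, every possible length has a conditional probability bounded away from zero, so it almost surely occurs infinitely often. Thus $\phi_1$ holds and $\phi_2$ fails almost surely. In the third, the two requirements of $\phi_1$ are incompatible, whereas $\phi_2$ or its negation can be enforced.

The maximal probability of entering any two given components is $0.8$. This gives the following bounds at $q_0$.

\begin{center}
\begin{tabular}{c|cc}
 & lower bound & upper bound\\\hline
$\phi_1$ & $0.2$ & $0.8$\\
$\phi_2$ & $0$ & $0.8$
\end{tabular}
\end{center}

A finite-memory adversary induces a finite Markov Chain. In each of its bottom components that contains a green state, some excursion length almost surely recurs forever. Every such adversary therefore gives $\phi_2$ probability $0$, although the upper bound is $0.8$.

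\section{CONCLUSIONS}

We reduced the upper satisfiability bound of every $\omega BS$-regular property in a finite IMC with closed rational intervals to the reachability of a computable set. We did the same for the lower bound when the complement has a given $\omega BS$-automaton or the supports are fixed. Two questions remain: whether the lower bound is computable without these assumptions, and whether the doubly exponential dependence on the number of counters can be avoided.

\end{document}
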